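\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\rem}{\operatorname{rem}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\Reg}{\mathsf{Reg}(T)}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\dl}{d_\lambda}
\newcommand{\Tune}{\textup{\textsf{Tune}}}

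\title{Agnostic Contextual Bandits with Large Action Sets:\\ Optimal Regret from an Offline Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient contextual bandit algorithms for large action sets rely on a model of how losses depend on the context. With $d$-dimensional action features, any error in that model is amplified by a factor $\sqrt d$. Can the model be removed altogether? We give an algorithm that accesses a policy class $\Pi$ only through an offline optimization oracle and has regret
$\tilde O\big(\sqrt{dT\log|\Pi|}+\eps\sqrt d\,T\big)$.
The losses are chosen by an adaptive adversary and may depend on the context arbitrarily. The quantity $\eps$, which need not be known, measures only their nonlinearity in the action. Contexts are i.i.d.\ from a distribution that the learner can sample, and the result extends to smoothed adversarial contexts. Both terms are optimal up to logarithmic factors, and neither the regret nor the number of oracle calls depends on the number of actions. The algorithm also handles kernel action sets. A variant handles any convex class of losses, with regret $\tilde O(T^{3/5})$ when the decision-estimation coefficient has the parametric rate.

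The main idea is to use a log-determinant barrier to choose the \emph{perturbation} of a follow-the-perturbed-leader method.
\end{abstract}

\section{Introduction}

In the contextual bandit problem, a learner repeatedly sees a context, picks an action, and observes the loss of that action alone. In many applications the action set is far too large to explore one action at a time. The standard remedy is to describe each action by $d$ features and to assume that losses are roughly linear in them.

The general-purpose efficient algorithms for this setting are reductions to regression. Foster, Gentile, Mohri and Zimmert \cite{FGMZ} showed that such a reduction can adapt to unknown model error. Given an online regression oracle, they obtain the optimal $\sqrt{dT}$-type regret plus $\sqrt d\,T$ times the error of the model. They asked for extensions to offline oracles and to richer action sets, such as nonparametric ones.

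Their error term combines two different things. One is the failure of the action features. The other is the failure of the regression class to capture how losses depend on the context. When contexts are complex, or when losses drift over time, the second error can easily exceed $1/\sqrt d$. The guarantee is then vacuous, even if the class contains an excellent policy.

The \emph{agnostic} approach avoids the second error by competing directly with a policy class, but it is hard to make efficient. For adversarial losses and $K$ unstructured actions, the best oracle-efficient regret was of order $T^{2/3}$ for a decade. Banihashem and Hajiaghayi \cite{BH} recently obtained $\tilde O(\sqrt{KT\log|\Pi|})$. That bound gives nothing when $K\ge T$, which is the regime that action features are meant for.

\paragraph{Our results.}
We show that optimal regret for large action sets needs neither a model of the context, nor stationary losses, nor an online oracle. Our algorithm has regret $\tilde O(\sqrt{dT\log|\Pi|}+\eps\sqrt dT)$ against adaptive losses, where $\eps$ is the unknown error of the action features alone (Theorem~\ref{thm:main}). For kernel action sets, $d$ is replaced by the information gain (Corollary~\ref{cor:kernel}). For arbitrary convex classes of losses we prove a weaker bound in terms of the decision-estimation coefficient (Theorem~\ref{thm:general}).

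The technical obstacle is the following. Exponential weights is stable because its sensitivity to the loss of an action is proportional to the probability of that action. A perturbed leader, which is what an oracle can compute, lacks this property. We prove that with heavy-tailed perturbations it has the property in a weighted mean-square sense, where the weights are the perturbation variances. We then choose these variances by a log-determinant barrier. At a stationary point, the weighted bound is exactly the one needed to control the least-squares estimator.

\subsection{Related Work}

Regression-based algorithms for linear action sets appear in \cite{FR,FGMZ,ZFLM} with online oracles and in \cite{XZ,QZ} with offline oracles. All of them need approximate realizability. Our result does not contain that of \cite{FGMZ}: they allow arbitrary oblivious context sequences, and their oracle solves regression rather than classification. Some restriction on the contexts is necessary with an offline oracle \cite{HK}.

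In the agnostic setting with $K$ actions, Exp4 \cite{ACFS} is near-optimal but enumerates $\Pi$. Agarwal et al.\ \cite{AHK} gave an oracle-efficient algorithm for i.i.d.\ losses. For adversarial losses and i.i.d.\ contexts, the rates $T^{3/4}$ \cite{RS} and $T^{2/3}$ \cite{SLKS,BHSS} were obtained with sampling access to the contexts, which we also assume. The closest result to ours is the $O(\sqrt{KT\log(2|\Pi|)}\log(2KT))$ bound of \cite{BH}; our proof does not rely on it. See \cite{BuH} for full-information classification without sampling access. Work on adversarial linear contextual bandits \cite{NO,LWZ} treats a different model, in which the loss parameter cannot depend on the current context.

Several ingredients are borrowed. Perturbing by a Poisson number of sampled contexts is due to \cite{HHSY}; see also \cite{BDGR}. The analysis of perturbed leaders through smoothed potentials and hazard rates is from \cite{ALST,ALT}. Perturbations with tail index two are known to be optimal for multi-armed bandits \cite{HIT}. Our information bound is a selection-bias inequality in the style of \cite{RZ}, and our estimator uses the variance bonus of \cite{BDH}. The log-determinant barrier is inspired by \cite{FGMZ}, where it selects the action distribution. To adapt to $\eps$ we use their aggregation scheme, which builds on \cite{ALNS}.

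\section{Problem Setting}

Let $\cA$ be a finite but arbitrarily large action set, $\vp:\cX\times\cA\to\R^d$ a known feature map, and $\Pi$ a finite class of policies $\pi:\cX\to\cA$. Put $L=1+\log|\Pi|$. The learner can sample from a reference distribution $\cD$ on $\cX$. Each round $t=1,\dots,T$, where $T\ge2$, proceeds as follows.
\begin{enumerate}
\item The adversary picks a distribution whose density with respect to $\cD$ is at most $\beta$. The context $x_t$ is drawn from it and revealed.
\item The adversary picks a mean loss vector $\mu_t\in[-1,1]^{\cA}$.
\item The learner picks $a_t$ and observes $\ell_t\in[-1,1]$ with conditional mean $\mu_t(a_t)$.
\end{enumerate}
The adversary may use everything from earlier rounds, and $\mu_t$ may depend on $x_t$. The adversary does not see the learner's randomness for the current round. The parameter $\beta\ge1$ is known, and $\beta=1$ is the case of i.i.d.\ contexts. We measure performance by the pseudoregret
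\[
\Reg=\max_{\pi\in\Pi}\ \E\sum_{t=1}^T\big(\mu_t(a_t)-\mu_t(\pi(x_t))\big).
\]

\subsection{Misspecification}
Define
\[
\eps_t=\min_{\theta\in\R^d}\max_{a\in\cA}\big|\mu_t(a)-\ip{\vp(x_t,a),\theta}\big|,
\qquad
\eps=\Big(\frac1T\,\E\sum_{t=1}^T\eps_t^2\Big)^{1/2}.
\]
The parameter $\theta$ is fitted separately in each round. In \cite{FGMZ} it must equal $f(x_t)$ for a single function $f$ from a given class, which can only increase the error. For example, $\eps=0$ for every $K$-armed problem, with $d=K$.

\subsection{Optimization Oracles}
Given pairs $(x_i,y_i)\in\cX\times\R^{\cA}$, the oracle returns a policy maximizing $\sum_i y_i(\pi(x_i))$ over $\Pi$. This is the usual cost-sensitive classification oracle. We call an algorithm \emph{efficient} if, in expectation, the number of samples from $\cD$, the number of oracle calls and the number of pairs passed to the oracle are $T^{O(1)}$. Our remaining computations are linear algebra and explicit convex programs of size polynomial in $d$ and $|\cA|$, which we treat as solved exactly.

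\paragraph{Additional notation.}
When $x$ is clear we write $\vp_a=\vp(x,a)$. For $c\in\R_+^{\cA}$, let $|c|=\sum_ac_a$ and $H_c=\sum_ac_a\vp_a\vp_a^\top$. Let $\cA_x=\{\pi(x):\pi\in\Pi\}$. Constants in $O(\cdot)$ are absolute.

We normalize so that $\|\vp_a\|\le1$. For $\lambda>0$, let $\dl\ge1$ be a known upper bound on $\log\det(I+H_p/\lambda)$ over all $x$ and all $p\in\Delta(\cA)$. Put $\bar d=\min\{d,\dl\}$, and let $p^\circ=p^\circ(x)$ maximize this log-determinant. Then
\begin{equation}\label{eq:design}
\tr\big(H_c(H_c+\lambda I)^{-1}\big)\le\max\{1,|c|\}\,\bar d
\qquad\text{and}\qquad
\max_a\|\vp_a\|^2_{(H_{p^\circ}+\lambda I)^{-1}}\le\bar d .
\end{equation}
The first bound follows from $\frac z{1+z}\le\min\{1,\log(1+z)\}$ and $\frac{sz}{1+sz}\le\frac{sz}{1+z}$ for $s\ge1$. The second follows from the first and the optimality condition for $p^\circ$.

\section{Removing the Model: An Oracle-Efficient Algorithm}\label{sec:main}

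Our main result is the following.

\begin{theorem}\label{thm:main}
There is an efficient algorithm that, without knowledge of $\eps$, guarantees against every adversary
\[
\Reg=O\Big(\sqrt{\beta\, d\,TL}\,\log^{3/2}T+\eps\sqrt d\,T\Big).
\]
\end{theorem}

For i.i.d.\ contexts, neither term can be improved in general by more than logarithmic factors, even with unlimited computation. The first is necessary for $d$-armed problems \cite{ADK}, and the second is necessary with a single context \cite{LSW}.

To compare with \cite{FGMZ}, let $\Pi$ consist of the greedy policies of a finite regression class. If some function in the class has root-mean-square error $\eps'$, measured in the sup norm over actions, then its greedy policy is within $2\eps'T$ of the best unconstrained policy. So $\eps'$ enters the regret with coefficient $2$, and only $\eps\le\eps'$ is multiplied by $\sqrt d$.

The analysis also covers nonparametric action sets, where the ambient dimension is unbounded.

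\begin{corollary}\label{cor:kernel}
Suppose that $\mu_t(a)=\ip{\vp(x_t,a),\theta_t}$ with $\|\theta_t\|\le1$, where $\theta_t$ may depend on $x_t$. Let $\lambda=L/T$. There is an efficient algorithm with
$\Reg=O\big(\sqrt{\beta\,\dl\,TL\log T}\big)$.
\end{corollary}

If $\dl=\tilde O(\lambda^{-s})$ and $\beta=1$, the bound is $\tilde O(T^{(1+s)/2}L^{(1-s)/2})$. For Mat\'ern kernels, the information gain bound of \cite{VKP} then gives the exponent of $T$ that is optimal even without contexts \cite{SBC}.

We first prove two lemmas about heavy-tailed perturbations. We then choose the scale of the perturbation, give a base algorithm, and aggregate copies of it to adapt to $\eps$. Finally, we extend the method to general loss classes.

\subsection{Perturbed Leaders: Bounding Curvature by Information}\label{sec:ftpl}

Fix $n>0$ and powers of two $R_+,R_-\ge2$. Let
\[
\cR=\{1,2,4,\dots,R_+\}\cup\{-1,-2,-4,\dots,-R_-\},\qquad J=|\cR|.
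\]
Fix also a bounded \emph{scale function} $\sigma:\cX\times\cA\to[1,\infty)$. A \emph{hint} at the context $x$ is the random vector
\[
Z(a)=\sigma(x,a)\,\zeta_a+\xi_a,\qquad \zeta_a=\sum_{R\in\cR}R\,(N_{a,R}-R^{-2}).
\]
Here $N_{a,R}\sim\mathrm{Poisson}(R^{-2})$, each $\xi_a$ is a standard Gumbel variable shifted to have mean zero, and all these variables are independent. The Gumbel term serves only to break ties and to make the potential smooth.

Let $G:\Pi\to\R$ be a cumulative gain. Draw $m\sim\mathrm{Poisson}(n)$, contexts $x'_1,\dots,x'_m\sim\cD$, and independent hints $Z_i$ at $x'_i$. Define
\begin{equation}\label{eq:F}
F(G)=\E\max_{\pi\in\Pi}\Big\{G(\pi)+\sum_{i=1}^mZ_i(\pi(x'_i))\Big\}.
\end{equation}
Hints have mean zero, so $F(G)\ge\max_\pi G(\pi)$.

To act at a context $x$, we add one more hint $Z_0$ at $x$ inside the maximum. Let $\hat a$ be the action of the maximizing policy at $x$. It is almost surely unique, and sampling it takes one oracle call. Write $\zeta,\xi$ for the noise in $Z_0$, put $\sigma_a=\sigma(x,a)$, and define
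\[
q_a=\Pr(\hat a=a),\qquad h_a=\frac{\E[\zeta_a\mathbf 1\{\hat a=a\}]}{\sigma_a},\qquad \omega=\E[\xi_{\hat a}].
\]
These quantities depend on $x$. Outside $\cA_x$ we have $q_a=h_a=0$, and we read $0/0$ as $0$. For $y\in\R^{\cA}$, let $G+y$ denote the gain $\pi\mapsto G(\pi)+y(\pi(x))$. The first lemma shows that $h$ acts as the curvature of $F$, even for large increments.

\begin{lemma}\label{lem:stab}
We have $h_a\ge0$ and $\omega\ge0$. If $-R_-\sigma_a\le2y_a\le R_+\sigma_a$ for all $a$, then
\[
F(G+y)-F(G)\le\ip{q,y}+\sum_ah_a\big(4y_a^2+2\sigma_a^2\big)+\omega .
\]
\end{lemma}

For exponential weights, the curvature is at most a small multiple of $q$. Here the ratio $h_a/q_a$ can be large. However, a large ratio means that the leader reveals information about the hints, and a policy carries at most $L$ nats.

\begin{lemma}\label{lem:info}
For every $G$ and $\sigma$ there are vectors $e=e(x)\in\R_+^{\cA}$ such that
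\[
\E_{x\sim\cD}\sum_a\frac{\sigma_a^2h_a^2}{q_a+e_a}\le\frac{4JL}n
\qquad\text{and}\qquad
\E_{x\sim\cD}|e|\le\frac{8R_+^2L}n .
\]
Moreover, for every $0<u\le1/R_+$,
\[
\max\Big\{\E_{x\sim\cD}\sum_a\sigma_ah_a,\ \E_{x\sim\cD}\,\omega\Big\}\le\frac L{nu}+Ju
\qquad\text{and}\qquad
F(0)\le(\sup\sigma)\Big(\frac Lu+2Jnu\Big).
\]
\end{lemma}

We will treat $e$ as extra exploration. Its mass depends on $R_+$ but not on $R_-$, so we will design gain estimates that have no large upward jumps.

\subsection{Shaping the Perturbation: A Log-Determinant Barrier}\label{sec:barrier}

In this subsection and the next, assume
\begin{equation}\label{eq:params}
L,\beta\le T,\qquad T^{-2}\le\lambda\le1,\qquad T^{-2}\le\eta\le\frac1{4\dl}.
\end{equation}
Let $R_+$ and $R_-$ be the smallest powers of two that are at least $4/\sqrt\eta$ and $4/\eta$, respectively. Then $8\le J\le\bar J:=2\log_2(16T^2)$. Set
\[
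n=\frac{JL}{\eta^2\dl},\qquad c=\frac h{2\eta},\qquad \chi=\sum_a\frac{\sigma_a^2c_a^2}{q_a+e_a}.
\]
If $\sigma^2\ge\dl$ everywhere, Lemma~\ref{lem:info} with $u=\eta\sqrt{\dl}/J\le1/R_+$ gives
\begin{equation}\label{eq:avg}
\E_{\cD}\,\chi\le\dl,\qquad \E_{\cD}|e|\le64\eta\dl,\qquad \E_{\cD}|c|\le1,\qquad \E_{\cD}\,\omega\le2\eta\dl .
\end{equation}

Suppose that we play $p\approx q+e$ and estimate the losses by ridge regression. By Lemma~\ref{lem:stab}, the variance of the estimates costs about $\eta\tr(H_c(H_p+\lambda I)^{-1})$ per round. The next lemma identifies the scale function for which $\chi$ controls this cost.

\begin{lemma}\label{lem:decouple}
Let $c,r\in\R_+^{\cA}$, with $r_a>0$ whenever $c_a>0$, and let $B=(H_c+\lambda I)^{-1}$. Then
\[
\tr\big(H_c(H_r+\lambda I)^{-1}\big)\le\tr(H_cB)+\sum_a\frac{c_a^2}{r_a}\|\vp_a\|_B^2 .
\]
\end{lemma}

We therefore want $\sigma_a^2\gtrsim\|\vp_a\|^2_{(H_c+\lambda I)^{-1}}$. There are two difficulties. The condition is circular, because $c$ depends on $\sigma$. Also, $c$ changes with $G$, so $\sigma$ must be readjusted in every round without raising the potential.

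A barrier resolves both. Let $\cW=\{V\succeq0:\tr V\le8L/\eta^2\}$. For a map $W:\cX\to\cW$, define
\begin{align}
\sigma_W(x,a)^2&=\dl+\|\vp(x,a)\|^2_{(W(x)+\lambda I)^{-1}},\notag\\
\Phi(G,W)&=F(G)+n\eta\,\E_{x\sim\cD}\,b(W(x)),\label{eq:Phi}\\
b(V)&=\log\det(I+V/\lambda)-\tr\big(V(V+\lambda I)^{-1}\big)\ge0,\notag
\end{align}
where $F$ uses the scale $\sigma_W$. The gradient of $\Phi$ with respect to $(W(x)+\lambda I)^{-1}$ is proportional to $H_c-W(x)$. So the fixed point $W=H_c$ is a stationary point of $\Phi$, and we can approach it by \emph{decreasing} the potential.

\begin{proposition}\label{prop:tune}
Let $\alpha=T^{-2C}$ for a positive integer $C$. There is a randomized procedure $\Tune(G,W)$ that returns $W':\cX\to\cW$ with
\[
\E\,\Phi(G,W')\le\Phi(G,W)+T^{O(1)}\sqrt\alpha
\qquad\text{and}\qquad
\E\,\E_{x\sim\cD}\|W'(x)-H_c\|_F^2\le T^{O(1)}\sqrt\alpha .
\]
Here $c$ is computed from $(G,\sigma_{W'})$, and the exponents do not depend on $C$. For constant $C$, making $T$ successive calls and evaluating the resulting maps at $T$ contexts is efficient.
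\end{proposition}

The procedure and its analysis are in Appendix~\ref{app:tune}.

\subsection{The Base Algorithm}\label{sec:base}

Algorithm~\ref{alg:base} combines these pieces. It takes $C$ to be a sufficiently large absolute constant. The learner cannot compute $e$, so it chooses its extra exploration $r$ by a convex program, and $e$ appears only in the analysis. The two absolute-value terms in \eqref{eq:g} cancel in expectation. Their role is to remove large upward jumps.

\begin{algorithm}[t]
\caption{Perturbed leader with a log-determinant barrier}\label{alg:base}
\DontPrintSemicolon
\KwIn{$\lambda,\eta$ satisfying \eqref{eq:params}, and $\kappa\in[\eta,1/(4\bar d)]$.}
Set $G=0$ and $W(x)=H_{p^\circ(x)}$.\;
\For{each round $t$}{
Set $W\leftarrow\Tune(G,W)$ and observe $x_t$.\;
Let $\hat q$ be the empirical distribution of $\alpha^{-2}$ independent copies of $\hat a$ at $x_t$.\;
Among $p=(1-|r|)\hat q+r$ with $r\ge\kappa\bar d\,p^\circ$ and $|r|\le\frac12$, choose one that minimizes
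\[|r|+\eta\tr\big(W(x_t)\Lambda^{-1}\big),\qquad\text{where }\Lambda=H_p+\lambda I.\]
Play $a_t\sim p$ and observe $\ell_t$.\;
With $v_a=\|\vp_a\|^2_{\Lambda^{-1}}$ and $w_a(a')=\vp_a^\top\Lambda^{-1}\vp_{a'}$, set
\begin{equation}\label{eq:g}
g_a=-w_a(a_t)\ell_t-|w_a(a_t)|+\E_{a'\sim p}|w_a(a')|+\kappa v_a .
\end{equation}
Set $G\leftarrow G+g$.\;
}
\end{algorithm}

Define the regularized misspecification
\[
\Delta_t=\min_\theta\Big\{\lambda\|\theta\|^2+\max_a\big(\mu_t(a)-\ip{\vp(x_t,a),\theta}\big)^2\Big\}.
\]

\begin{theorem}\label{thm:base}
Algorithm~\ref{alg:base} is efficient. Suppose that it is run on a set of rounds $\cT\subseteq[T]$, where membership of $t$ is decided before $x_t$ is drawn. Then for every $\pi\in\Pi$,
\[
\E\sum_{t\in\cT}\big(\mu_t(a_t)-\mu_t(\pi(x_t))\big)
\le O\Big(\frac{\bar JL}\eta+\E\sum_{t\in\cT}\Big(\eta\beta\dl+\kappa\bar d+\frac{\Delta_t}\kappa\Big)\Big).
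\]
\end{theorem}

\subsection{Putting the Pieces Together}\label{sec:together}

Let $B_0=\sqrt{\beta\dl T\bar JL}$ and $\eta_0=\bar JL/B_0$, so that $\eta_0\beta\dl T=B_0$. Regret never exceeds $2T$, so we may assume $B_0\le T/4$. Then $L,\beta,\dl\le T$ and $1/T\le\eta_0\le1/(4\dl)$.

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Here $\Delta_t\le\lambda=L/T$. Theorem~\ref{thm:base} with $\eta=\kappa=\eta_0$ gives regret $O(B_0)$.
\end{proof}

To adapt to $\eps$ we use the following master algorithm.

\begin{lemma}[{\cite[Corollary 2]{FGMZ}, with exponent $1/2$}]\label{lem:master}
For every $Q>0$ there is an algorithm for the adversarial $M$-armed bandit with losses in $[0,2]$ whose expected regret against each arm $j$ is at most
\[
4\sqrt{2MT}+\big(2\sqrt M-\E\sqrt{\rho_{T,j}}\big)Q .
\]
Here $\rho_{t,j}=\max_{s\le t}1/z_{s,j}$, and $z_{s,j}$ is the probability of playing $j$ in round $s$.
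\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Normalization.} For each $x$, restrict to the span of the features, of dimension $d'\le d$. The Kiefer--Wolfowitz theorem \cite{KW} gives $p\in\Delta(\cA)$ with $\max_a\|\vp_a\|^2_{H_p^{-1}}=d'$. Replace $\vp_a$ by $(d'H_p)^{-1/2}\vp_a$. This leaves $\eps_t$ unchanged and ensures that $\|\vp_a\|\le1$ and $H_p=I/d'$. Since $\eps_t\le1$, a best linear fit $\theta$ takes values in $[-2,2]$, so $\|\theta\|^2\le4d$. Take $\lambda=T^{-2}$ and $\dl=d\log(1+T^2)$. Then $\bar d=d$ and $\Delta_t\le\eps_t^2+4d/T^2$.

\emph{Algorithm.} Let $M=\lceil\log_2T\rceil$ and $\kappa_j=2^{-j}/(2d)$ for $j\in[M]$. The master of Lemma~\ref{lem:master} selects one of $M$ bases, follows its action, and receives the loss $\ell_t+1$.

Base $j$ is in \emph{stage $k$} when $\lceil\log_2\rho_{t,j}\rceil=k$. On entering stage $k$, it starts a fresh copy of Algorithm~\ref{alg:base} with $\eta=2^{k/2}\eta_0$ and $\kappa=\max\{\kappa_j,\eta\}$. If $\eta>1/(4\dl)$, it plays arbitrarily instead. When selected, it runs one round of its copy. It keeps the new state with probability $2^{-k}/z_{t,j}\le1$, and otherwise restores the old state.

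\emph{Regret of a base.} Let $a_{t,j}$ be the action that base $j$ would play in round $t$. In stage $k$, a round is kept with conditional probability $2^{-k}$, independently of $(x_t,\mu_t,a_{t,j})$. The relevant coins can be tossed before $x_t$ is drawn. We may therefore apply Theorem~\ref{thm:base} to the kept rounds, conditionally on the start of the stage, and multiply by $2^k$. The expected regret of $(a_{t,j})_t$ in the stage is at most a constant times
\[
2^{k/2}B_0\Pr(\text{stage $k$ occurs})
+\E\sum_{t\text{ in stage }k}\Big(\frac{2^{k/2}B_0}T+\kappa_jd+\frac{\eps_t^2}{\kappa_j}+\frac{4d}T\Big).
\]
Every stage that occurs has $2^k\le2\rho_{T,j}$. A stage of arbitrary play has $2^{k/2}B_0>T/4$, so all such stages together cost at most $2T=O(B_0\sqrt{\rho_{T,j}})$. Sum over stages and use $d\le B_0$. For an absolute constant $C_1$ and every $\pi$,
\[
\E\sum_{t=1}^T\big(\mu_t(a_{t,j})-\mu_t(\pi(x_t))\big)\le C_1\Big(B_0\,\E\sqrt{\rho_{T,j}}+\kappa_jdT+\frac{\eps^2T}{\kappa_j}\Big).
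\]

\emph{Conclusion.} Take $Q=C_1B_0$ and add the master's regret. The terms in $\rho_{T,j}$ cancel, and for every $j$,
\[
\Reg=O\big(\sqrt MB_0+\kappa_jdT+\eps^2T/\kappa_j\big).
\]
If $\eps\sqrt d>1/4$, the theorem is trivial. Otherwise take the smallest $\kappa_j\ge\eps/\sqrt d$, for which the last two terms total at most $3\eps\sqrt dT+1$. Finally, $\sqrt MB_0=O(\sqrt{\beta dTL}\log^{3/2}T)$.
\end{proof}

\subsection{Extension: Arbitrary Convex Classes of Losses}\label{sec:general}

Lemmas~\ref{lem:stab} and~\ref{lem:info} do not use linearity. Let $\cF\subseteq[-1,1]^{\cA}$ be any known compact convex set. Examples are the Lipschitz, monotone or convex functions on a grid, and linear functions with $\ell_1$-bounded parameters. Write $f(p)=\E_{a\sim p}f(a)$ and $\|f\|_p^2=\E_{a\sim p}f(a)^2$. The decision-estimation coefficient \cite{FKQR}, which generalizes the per-round minimax problem of \cite{FR,FGMZ}, is
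\[
\dec_\gamma(\cF)=\max_{\hat f\in\cF}\ \min_{p\in\Delta(\cA)}\ \max_{f\in\cF,\,a\in\cA}\big\{f(p)-f(a)-\gamma\|f-\hat f\|_p^2\big\}.
\]

\begin{theorem}\label{thm:general}
Suppose that the contexts are i.i.d.\ and that $\mu_t\in\cF$ for all $t$. For every $\gamma\ge1$ there is an algorithm that makes $(T|\cA|)^{O(1)}$ oracle calls and guarantees
\[
\Reg\le T\,\dec_\gamma(\cF)+O\Big(\big(\sqrt{TL}+T^{1/3}(\gamma L)^{2/3}\big)\log T\Big).
\]
In particular, if $\dec_\gamma(\cF)\le\Gamma/\gamma$ for all $\gamma$, where $\Gamma\ge1$, then a suitable $\gamma$ gives $\Reg=O\big(T^{3/5}(\Gamma L)^{2/5}\log T\big)$.
\end{theorem}

This algorithm uses a constant scale function. In each round it solves one saddle-point problem over $\cF$, which does not involve $\Pi$.

\section{Discussion}

For linear and kernel action sets with i.i.d.\ contexts, an offline oracle suffices for near-optimal regret, with no assumption on how the losses depend on the context or on time. The number of oracle calls is a polynomial of high degree, which we have not tried to optimize. Several questions remain.
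\begin{itemize}
\item We do not know whether the exponent $3/5$ in Theorem~\ref{thm:general} is tight. Can it be lowered to $1/2$ for every convex class?
\item Can sampling access to $\cD$ be removed, and what is the best efficient dependence on $\beta$?
\item Our hints have one coordinate per action, so the running time outside the oracle grows with $|\cA|$. Do oracle queries that are linear in the features suffice?
\end{itemize}

\appendix

\section{Proofs from Section~\ref{sec:main}}

\subsection{Proofs from Section~\ref{sec:ftpl}}

Fix $x$. For $a\in\cA_x$, let $X_a$ be the largest perturbed gain, including $Z_0$, among policies with $\pi(x)=a$. Thus $\hat a=\arg\max_aX_a$. Let $q_a(s)$ be the probability that $a$ is the maximizer after $s$ is added to $X_a$. This function is nondecreasing, it is positive because of the Gumbel noise, and $q_a(0)=q_a$. Write $q_a^R=q_a(R\sigma_a)$.

A Poisson variable $N$ with mean $\nu$ satisfies $\E[Nf(N)]=\nu\,\E f(N+1)$. Increasing $N_{a,R}$ in $Z_0$ by one adds $R\sigma_a$ to $X_a$ and changes nothing else. Hence
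\begin{equation}\label{eq:poisson}
\E[N_{a,R}\mathbf 1\{\hat a=a\}]=R^{-2}q_a^R
\qquad\text{and}\qquad
\sigma_ah_a=\sum_{R\in\cR}\frac{q_a^R-q_a}R=\sum_{R\in\cR}\frac{|q_a^R-q_a|}{|R|}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
By \eqref{eq:poisson}, $h_a\ge0$. The indicator $\mathbf 1\{\hat a=a\}$ is nondecreasing in the centered variable $\xi_a$, so $\omega\ge0$.

Let $\phi(y)=\E\max_{a\in\cA_x}(X_a+y_a)$. Jensen's inequality over $Z_0$ gives $F(G+y)\le\phi(y)$. Evaluating the maximum in \eqref{eq:F} at the policy that leads when $Z_0$ is included gives
\begin{equation}\label{eq:addone}
\phi(0)-F(G)\le\E Z_0(\hat a)=\sum_ah_a\sigma_a^2+\omega .
\end{equation}
It remains to bound $\rem(y)=\phi(y)-\phi(0)-\ip{q,y}$.

\emph{One coordinate.} Let $\mathbf 1_a$ be the $a$th basis vector, and let $s\in[-R_-\sigma_a,R_+\sigma_a]$ be nonzero. Choose $R\in\cR$ with the sign of $s$ and with the smallest magnitude such that $|R|\sigma_a\ge|s|$. Then $|R|\sigma_a\le\max\{\sigma_a,2|s|\}$. By monotonicity and \eqref{eq:poisson},
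\[
\rem(s\mathbf 1_a)=\int_0^s\big(q_a(s')-q_a\big)\,ds'\le|s|\,|q_a^R-q_a|\le|s|\,|R|\sigma_ah_a\le h_a(2s^2+\sigma_a^2).
\]

\emph{Many coordinates.} If $y\ge0$ or $y\le0$, then almost surely
\[
\max(X+y)-\max X\le\sum_a\big(\max(X+y_a\mathbf 1_a)-\max X\big).
\]
Indeed, for $y\ge0$ every term on the right is nonnegative, and the term for the maximizer of $X+y$ equals the left side. For $y\le0$ only the term for $\hat a$ can be nonzero, and it is at least the left side. So $\rem(y)\le\sum_a\rem(y_a\mathbf 1_a)$ for such $y$.

A general $y$ is the average of $2\max\{y,0\}$ and $2\min\{y,0\}$. By convexity,
\[
\rem(y)\le\frac12\sum_a\rem(2y_a\mathbf 1_a)\le\sum_ah_a\big(4y_a^2+\sigma_a^2/2\big).
\]
Adding \eqref{eq:addone} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
\emph{A selection inequality.} Let $\psi(x,a)$ be a function of $x$, of $a$, and of the noise $((N_{a,R})_R,\xi_a)$ that a hint attaches to $a$. Suppose that $\E e^{\psi(x,a)}\le1$ for every $(x,a)$, and that $\E|\psi(x,a)|$ is bounded. Let $\psi_i$ use the noise of the $i$th hint, and put $Y_\pi=\sum_{i=1}^m\psi_i(x'_i,\pi(x'_i))$. Then $\E e^{Y_\pi}\le1$, so $\E\max_\pi Y_\pi\le\log|\Pi|$.

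Let $\hat\pi$ be the maximizer in \eqref{eq:F}. Exchangeability of the hints and the Poisson identity for $m$ give $\E Y_{\hat\pi}=n\,\E_{x\sim\cD}\E\,\psi_0(x,\hat a)$. Therefore
\begin{equation}\label{eq:select}
\E_{x\sim\cD}\,\E\,\psi_0(x,\hat a)\le L/n .
\end{equation}

\emph{The first two bounds.} Take $\psi(x,a)=\sum_R\big(u_{x,a,R}N_{a,R}-R^{-2}(e^{u_{x,a,R}}-1)\big)$ with bounded deterministic weights. Then $\E e^\psi=1$, and by \eqref{eq:poisson},
\[
\E\,\psi_0(x,\hat a)=\sum_{a\in\cA_x}\sum_RR^{-2}\big(u_{x,a,R}\,q_a^R-(e^{u_{x,a,R}}-1)q_a\big).
\]
Let $u_{x,a,R}$ be $\log(q_a^R/q_a)$ clipped to $[-k,k]$, and let $k\to\infty$. By \eqref{eq:select} and monotone convergence,
\[
\E_{x\sim\cD}\sum_{a\in\cA_x}I_a\le\frac Ln,\qquad\text{where } I_a=\sum_RR^{-2}\kl(q_a^R,q_a).
\]
Here $\kl(y,z)=y\log(y/z)-y+z$, and Taylor's theorem gives $\kl(y,z)\ge(y-z)^2/(2\max\{y,z\})$.

Set $e_a=q_a^{R_+}$ if $a\in\cA_x$ and $q_a^{R_+}\ge2q_a$, and set $e_a=0$ otherwise. In the first case $\kl(q_a^{R_+},q_a)\ge e_a/8$. So $e_a\le8R_+^2I_a$, which gives the bound on $|e|$. Also, $\max\{q_a^R,q_a\}\le q_a^{R_+}\le2(q_a+e_a)$ for every $R$. By \eqref{eq:poisson} and the Cauchy--Schwarz inequality,
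\[
\sigma_a^2h_a^2\le J\sum_RR^{-2}(q_a^R-q_a)^2\le4J(q_a+e_a)I_a .
\]
This gives the first bound.

\emph{The remaining bounds.} Since $e^z-1-z\le z^2$ for $z\le1$,
\begin{equation}\label{eq:mgf}
\log\E e^{u\zeta_a}\le Ju^2\qquad\text{for }-1/R_-\le u\le1/R_+ .
\end{equation}
The centered Gumbel variable satisfies $\log\E e^{u\xi_a}\le2u^2\le Ju^2$ for $0\le u\le1/2$. Apply \eqref{eq:select} with $\psi=u\zeta_a-Ju^2$ and with $\psi=u\xi_a-Ju^2$. This bounds the averages of $\sum_a\sigma_ah_a=\E\zeta_{\hat a}$ and of $\omega$.

Finally, let $s=u/\sup\sigma$. Every coordinate of a hint satisfies $\log\E e^{sZ(a)}\le2Ju^2$. Given $m$ and the contexts, the expected maximum defining $F(0)$ is thus at most $(L+2Ju^2m)/s$. Now average over $m$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:barrier}}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Let $\Lambda=H_r+\lambda I$ and $H'=\sum_a(c_a^2/r_a)\vp_a\vp_a^\top$. The block matrix
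$\big(\begin{smallmatrix}H_r&H_c\\H_c&H'\end{smallmatrix}\big)$
is a sum of positive semidefinite rank-one matrices. Adding $\lambda I$ to its first block and taking the Schur complement gives $H_c\Lambda^{-1}H_c\preceq H'$. We also have $H_c=H_cBH_c+\lambda H_cB$, where $H_cB\succeq0$, and $\lambda\Lambda^{-1}\preceq I$. Therefore
\[
\tr(H_c\Lambda^{-1})=\tr(BH_c\Lambda^{-1}H_c)+\lambda\tr(H_cB\Lambda^{-1})\le\tr(BH')+\tr(H_cB).\qedhere
\]
\end{proof}

\subsection{Proofs from Section~\ref{sec:base}}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Efficiency follows from Proposition~\ref{prop:tune}. Fix a round $t\in\cT$, condition on the past, and write $\mu=\mu_t$ and $\Delta=\Delta_t$. Let $W$ be the map after tuning. The quantities $q,c,e,\chi,\omega,\sigma$ refer to $(G,W,x_t)$.

\paragraph{Step 1: the estimator.}
Condition also on $W,x_t,\mu$ and $\hat q$. Since $p\ge\kappa\bar d\,p^\circ$, \eqref{eq:design} gives $v_a\le1/\kappa$. Hence $|w_a(a')|\le1/\kappa$. Moreover, $\E_pw_a^2\le v_a$. The first two terms of \eqref{eq:g} have a nonpositive sum, so
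\[
-2/\eta\le g_a\le\sqrt{v_a}+\kappa v_a\le2/\sqrt\eta .
\]
Thus Lemma~\ref{lem:stab} applies to $g$. By the triangle inequality in $L^2$, we have $\E g_a^2\le(2\sqrt{v_a}+\kappa v_a)^2\le9v_a$.

Let $\theta$ attain $\Delta$, and write $\mu(a)=\ip{\vp_a,\theta}+\delta(a)$. Then
\[
\E_p[w_a\mu]-\mu(a)=-\lambda\vp_a^\top\Lambda^{-1}\theta+\E_p[w_a\delta]-\delta(a).
\]
The absolute value of this expression is at most
\[
\sqrt{v_a}\big(\sqrt\lambda\|\theta\|+\|\delta\|_\infty\big)+\|\delta\|_\infty\le\sqrt{2v_a\Delta}+\sqrt\Delta\le\kappa v_a+\kappa+\Delta/\kappa .
\]
Since $\E g_a=-\E_p[w_a\mu]+\kappa v_a$, we obtain
\begin{equation}\label{eq:bias}
-\kappa-\Delta/\kappa\ \le\ \E g_a+\mu(a)\ \le\ 2\kappa v_a+\kappa+\Delta/\kappa .
\end{equation}

\paragraph{Step 2: the change in potential.}
We have $\ip{p,\mu}\le\ip{\hat q,\mu}+2|r|$, and $\hat q$ has conditional mean $q$ given $(W,x_t,\mu)$. Combining this with Lemma~\ref{lem:stab} and Step 1 gives
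\begin{equation}\label{eq:step}
\E\big[\mu(a_t)+\Phi(G+g,W)-\Phi(G,W)\big]\le\E\big[U+\omega+\kappa+\Delta/\kappa\big],
\end{equation}
where
\[
U=2|r|+72\eta\ip{c,v}+4\eta\ip{c,\sigma^2}+2\kappa\ip{q,v}.
\]

\paragraph{Step 3: bounding $U$.}
Call the round \emph{good} if $\|W(x_t)-H_c\|_F\le\lambda^2/2$ and $\|H_{\hat q}-H_q\|_F\le\lambda/2$. We have $\E\|H_{\hat q}-H_q\|_F^2\le\alpha^2$. By Proposition~\ref{prop:tune}, the density bound $\beta\le T$ and Markov's inequality, the round is good except with probability $T^{O(1)}\sqrt\alpha$. We always have $U\le T^{O(1)}$, by \eqref{eq:cbound} below. So for large $C$, the bad event contributes at most $\eta$ to $\E U$.

Suppose that the round is good. Then $W(x_t)+\lambda I$ and $H_c+\lambda I$ are within a factor of two of each other. Every feasible $r$ has $p\ge\hat q/2+r$, and so
\begin{equation}\label{eq:Lam}
\Lambda\succeq\tfrac14(H_{q+r}+\lambda I).
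\end{equation}
By \eqref{eq:design}, it follows that
\[
\ip{q,v}\le4\bar d
\qquad\text{and}\qquad
\ip{c,\sigma^2}\le\dl|c|+2\dl(1+|c|).
\]

It remains to bound $|r|+\eta\ip{c,v}$. This is the objective in Algorithm~\ref{alg:base} with $W(x_t)$ replaced by $H_c$. We have $\Lambda^{-1}=\lambda^{-1}(I-H_p\Lambda^{-1})$ and $\|H_p\Lambda^{-1}\|_F\le1/\lambda$. So the two objectives differ by a term independent of $r$, plus an error of at most $\eta/2$. The chosen $r$ therefore minimizes $|r|+\eta\ip{c,v}$ to within $\eta$, and it suffices to exhibit one good feasible point.
\begin{itemize}
\item If $|e|\le1/4$, take $r=\kappa\bar d\,p^\circ+e$. By \eqref{eq:Lam}, Lemma~\ref{lem:decouple} and \eqref{eq:design},
\[
\ip{c,v}\le4\tr\big(H_c(H_{q+e}+\lambda I)^{-1}\big)\le4\dl(1+|c|)+8\chi .
\]
\item If $|e|>1/4$, take $r=p^\circ/2$. Then $|r|\le2|e|$ and $\ip{c,v}\le2\dl|c|$.
\end{itemize}
Consequently, in a good round,
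\[
U=O\big(\kappa\bar d+|e|+\eta\dl(1+|c|)+\eta\chi\big).
\]
Given $(G,W)$, the quantities $|e|,|c|,\chi,\omega$ are nonnegative functions of $x_t$, whose density is at most $\beta$. By \eqref{eq:avg},
\[
\E[U+\omega]=O(\kappa\bar d+\eta\beta\dl).
\]

\paragraph{Step 4: summing over rounds.}
For large $C$, tuning raises the expected potential by at most $\eta$ per round. Initially $\sigma^2\le2\dl$ and $b(W(x))\le\dl$. By Lemma~\ref{lem:info} with $u=\eta\sqrt{\dl}/J$, the initial potential is at most $3\sqrt2JL/\eta+n\eta\dl\le6JL/\eta$.

The final potential is at least the final value of $G(\pi)$. By \eqref{eq:bias},
\[
\E\,G(\pi)\ge-\E\sum_{t\in\cT}\big(\mu_t(\pi(x_t))+\kappa+\Delta_t/\kappa\big).
\]
Summing \eqref{eq:step} over $t\in\cT$ proves the theorem.
\end{proof}

\subsection{Proofs from Section~\ref{sec:general}}

We use a form of exploration by optimization \cite{LG,FRSS}. The feature we need in addition is a uniform cap on the variances.

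\begin{lemma}\label{lem:exo}
For every $q\in\Delta(\cA)$ and $\gamma\ge1$, there are $p\in\Delta(\cA)$, numbers $V_a\in[0,8\gamma]$, and estimates $g_a$ computed from one play of $p$, such that $|g_a|\le10\gamma$ and $\E g_a^2\le13+8V_a$. Moreover, whenever the mean loss is $\mu\in\cF$,
\[
\E g_a\ge\mu(p)-\mu(a)\quad\text{for all }a,
\qquad\text{and}\qquad
\sum_aq_a\Big(\E g_a+\frac{V_a}{8\gamma}\Big)\le\dec_\gamma(\cF).
\]
\end{lemma}

\begin{proof}
For $\nu_a\in\R^{\cA}$, let $V_a=\sum_{a'}\nu_a(a')^2/p(a')$. This is jointly convex and lower semicontinuous in $(p,\nu_a)$. The pairs $(p,(\nu_a)_a)$ with all $V_a\le8\gamma$ form a compact convex set. For $\hat f\in\cF$ and $(f_a)_a\in\cF^{\cA}$, consider
\begin{equation}\label{eq:game}
\sum_aq_a\Big(f_a(p)-f_a(a)-\ip{\nu_a,f_a-\hat f}+\frac{V_a}{4\gamma}\Big).
\end{equation}
This expression is convex in $(p,\nu)$ and affine in $(\hat f,(f_a)_a)$.

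Fix $\hat f$ and $(f_a)_a$, and let $p$ attain the minimum in $\dec_\gamma$ for $\hat f$. Put $\tau_a=\gamma\|f_a-\hat f\|_p^2$ and $s_a=\min\{1,\sqrt{2/\tau_a}\}$. Take $\nu_a(a')=2\gamma s_a\,p(a')(f_a-\hat f)(a')$. Then $V_a=4\gamma s_a^2\tau_a\le8\gamma$, and the bracket in \eqref{eq:game} equals
\[
f_a(p)-f_a(a)-(2s_a-s_a^2)\tau_a .
\]
If $s_a=1$, this is at most $\dec_\gamma(\cF)$. Otherwise it is at most $2-s_a^2\tau_a=0\le\dec_\gamma(\cF)$. By Sion's minimax theorem, a single pair $(p,\nu)$ makes \eqref{eq:game} at most $\dec_\gamma(\cF)$ for all $\hat f$ and $(f_a)_a$.

For this pair, let $o_a=\max_{f\in\cF}\{f(p)-f(a)-\ip{\nu_a,f}\}$, so that $|o_a|\le2+\sqrt{V_a}$. Let $w_a$ be $\nu_a/p$ clipped to $[-4\gamma,4\gamma]$. Since $(|z|-4\gamma)_+\le z^2/(16\gamma)$, clipping changes $\nu_a/p$ by at most $V_a/(16\gamma)$ in $L^1(p)$. After playing $a'\sim p$ and observing $\ell$, set
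\[
g_a=o_a+w_a(a')\ell+\frac{V_a}{16\gamma}.
\]
Then $0\le\E g_a-o_a-\ip{\nu_a,\mu}\le V_a/(8\gamma)$. The first claimed inequality follows from the definition of $o_a$, and the second from \eqref{eq:game} with $\hat f=\mu$. Finally, $|g_a|\le\frac52+\sqrt{8\gamma}+4\gamma\le10\gamma$ and $\E g_a^2\le(\frac52+2\sqrt{V_a})^2\le13+8V_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume $\gamma L\le T/40^3$, since the bound is trivial otherwise. Take $n=T$, $u=\sqrt{L/T}$ and the constant scale $\sigma=\max\{1,(\gamma^2u)^{1/3}\}\le\gamma$. Let $R_+=R_-$ be the smallest power of two that is at least $20\gamma/\sigma$. Then $uR_+\le40(\gamma u^2)^{1/3}\le1$ and $J=O(\log T)$.

In each round, form $\hat q$ from $|\cA|T^4$ copies of $\hat a$, so that $\E\|\hat q-q\|_1\le T^{-2}$. Apply Lemma~\ref{lem:exo} to $\hat q$, play from $p$, and set $G\leftarrow G+g$. By the first inequality of Lemma~\ref{lem:exo}, the regret is at most the expectation of the final value of $F(G)$.

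By Lemmas~\ref{lem:stab} and~\ref{lem:exo}, the expected increase of $F$ in one round is at most
\[
\dec_\gamma(\cF)+O(1/T)+\E\Big[-\frac{\ip{q,V}}{8\gamma}+32\ip{h,V}+54\sigma^2|h|+\omega\Big].
\]
The AM--GM inequality and $V_a\le8\gamma$ give
\[
32h_aV_a\le\frac{(q_a+e_a)V_a}{8\gamma}+\frac{2^{11}\gamma V_ah_a^2}{q_a+e_a}
\le\frac{q_aV_a}{8\gamma}+e_a+\frac{2^{14}\gamma^2h_a^2}{q_a+e_a}.
\]
By Lemma~\ref{lem:info}, the expectation above is at most $O(J\gamma^2u^2/\sigma^2+J\sigma u)=O(J\sigma u)$, and $F(0)=O(J\sigma uT)$. Since $\sigma uT=\max\{\sqrt{TL},\,T^{1/3}(\gamma L)^{2/3}\}$, the first claim follows. The second is trivial if $L>T$. Otherwise take $\gamma=\Gamma^{3/5}(T/L)^{2/5}$.
\end{proof}

\section{An Algorithm for Tuning the Perturbation}\label{app:tune}

This appendix proves Proposition~\ref{prop:tune}. The symbol $P$ denotes a quantity of the form $T^{O(1)}$ that does not depend on $\alpha$ and may change from line to line.

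\subsection{Algorithm}

We have $|\cA_x|\le|\Pi|$. Hence \eqref{eq:mgf} with $u=\pm\eta/8$ gives $\E\max_{a\in\cA_x}|\zeta_a|\le16L/\eta$ and $\E\max_{a\in\cA_x}\zeta_a^2\le P$. For all $G$, $W$ and $x$, it follows that
\begin{equation}\label{eq:cbound}
|c|\le\frac{\E\zeta_{\hat a}}{2\eta}\le\frac{8L}{\eta^2},\qquad\text{and so } H_c\in\cW .
\end{equation}

A \emph{seed} consists of $m$, the contexts $x'_i$, their hints at the current scale $\sigma_W$, and the unscaled noise $(\zeta,\xi)$ for one extra hint. Given a seed, a context $x$ and the matrix $W(x)$, one oracle call computes
\[
Y(x)=\frac{\zeta_{\hat a}}{2\eta\sigma_{\hat a}}\,\vp_{\hat a}\vp_{\hat a}^\top .
\]
This matrix has mean $H_c$, and $\E\|Y(x)\|_F^2\le P$.

One \emph{step} draws and stores $\alpha^{-2}$ fresh seeds. Let $\hat V(x)$ be the Frobenius projection onto $\cW$ of the average of the corresponding matrices $Y(x)$. By \eqref{eq:cbound}, $\E\|\hat V(x)-H_c\|_F\le P\alpha$ for each $x$. The step replaces $W$ by
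\[
W^+=(1-\alpha)W+\alpha\hat V .
\]
The procedure $\Tune$ performs $k$ steps, where $k$ is uniform on $\{0,\dots,S-1\}$ and $S=\alpha^{-3/2}$.

The map $W$ is represented by the stored seeds and the gain $G$ in force at each step. To evaluate it at a new context, we replay all earlier steps at that context. The hints in the stored seeds are explicit vectors, so this involves no recursion and takes at most $TS\alpha^{-2}$ oracle calls. Creating a seed requires $n\le P$ such evaluations in expectation. This proves the efficiency claim.

\subsection{Analysis}

\begin{lemma}\label{lem:smooth}
Let $W,W^+:\cX\to\cW$ satisfy $\sup_x\|W^+(x)-W(x)\|_F\le\delta$. Let $B=(W(x)+\lambda I)^{-1}$, and let $c$ be computed from $(G,\sigma_W)$. Then
\[
\Phi(G,W^+)\le\Phi(G,W)-n\eta\,\E_{x\sim\cD}\tr\big((H_c-W)B(W^+-W)B\big)+P\delta^2 .
\]
\end{lemma}

\begin{proof}
Write $E=W^+(x)-W(x)$. The derivatives of $\sigma_a$ and of $b$ in the direction $E$ are
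\[
-\frac{\vp_a^\top BEB\vp_a}{2\sigma_a}\qquad\text{and}\qquad\tr(WBEB).
\]
Throughout $\cW$ we have $\|B\|\le1/\lambda$ and $\sigma_a\ge1$. So these first derivatives are bounded by $P\|E\|_F$, and the second derivatives by $P\|E\|_F^2$.

Condition on $m$, the contexts and the variables $\zeta_{i,a}$, and define
\[
\Psi(y)=\E_\xi\max_\pi\Big\{G(\pi)+\sum_{i=1}^m\big(y_{i,\pi(x'_i)}+\xi_{i,\pi(x'_i)}\big)\Big\}.
\]
This function is convex, and $\partial\Psi/\partial y_{i,a}$ is the probability that the leader plays $a$ at $x'_i$. By the Gumbel-max identity, $\Psi$ is an average of log-sum-exp functions of each single block $y_i$. Changing that block by $z_i$ therefore leaves a first-order remainder of at most $\frac12\max_{a\in\cA_{x'_i}}z_{i,a}^2$.

Now $y+z$ is the average of the $m$ points obtained from $y$ by changing one block $i$ by $mz_i$. By convexity,
\[
\Psi(y+z)\le\Psi(y)+\ip{\nabla\Psi(y),z}+\frac m2\sum_{i=1}^m\max_{a\in\cA_{x'_i}}z_{i,a}^2 .
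\]
Apply this with $y_{i,a}=\sigma_W(x'_i,a)\zeta_{i,a}$ and $z_{i,a}=(\sigma_{W^+}-\sigma_W)(x'_i,a)\zeta_{i,a}$. The last term has expectation at most $P\delta^2$. By the Poisson identity for $m$, the linear term has expectation
\[
n\,\E_{x\sim\cD}\sum_a2\eta\sigma_ac_a\,(\sigma_{W^+}-\sigma_W)(x,a)\le-n\eta\,\E_{x\sim\cD}\tr(H_cBEB)+P\delta^2 .
\]
The barrier term in \eqref{eq:Phi} changes by at most $n\eta\,\E_{x\sim\cD}\tr(WBEB)+P\delta^2$. Adding these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tune}]
Let $W_k$ be the map after $k$ steps. Let $\Phi_k=\E\,\Phi(G,W_k)$ and $\Xi_k=\E\,\E_{x\sim\cD}\|H_c-W_k(x)\|_F^2$, where $c$ is computed from $W_k$.

In one step, $W^+-W=\alpha(H_c-W)+\alpha(\hat V-H_c)$, and Lemma~\ref{lem:smooth} applies with $\delta\le P\alpha$. We have $n\eta\ge1$ and $B\succeq I/P$, so
\[
n\eta\tr\big((H_c-W)B(H_c-W)B\big)\ge\|H_c-W\|_F^2/P .
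\]
The term $\alpha(\hat V-H_c)$ contributes at most $P\alpha^2$ in expectation. Hence
\[
\Phi_{k+1}\le\Phi_k-\frac\alpha P\,\Xi_k+P\alpha^2 .
\]
It follows that $\Phi_k\le\Phi_0+PS\alpha^2=\Phi_0+P\sqrt\alpha$ for all $k\le S$, which is the first claim.

For every $W$ we have $0\le\Phi(G,W)-\max_\pi G(\pi)\le P$. Summing the recursion therefore gives
\[
\frac1S\sum_{k=0}^{S-1}\Xi_k\le P\Big(\frac1{S\alpha}+\alpha\Big)\le P\sqrt\alpha ,
\]
which is the second claim.
\end{proof}

\end{document}
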